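# The Exact Cost of an Inexact Propensity Score for Quantile Treatment Effects in the Location Shift Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Weighting estimators of the quantile treatment effect (QTE) rely on a fitted propensity score. We determine how well any method can estimate the QTE of a binary exposure when that score is inexact. We work in the location shift model, with a homogeneous effect and errors independent of the exposure and covariates. The error distribution is unknown and is restricted only by a bound on its spread. Suppose that a working propensity score, bounded away from zero and one, is correct to within $r$ on the logit scale, and that the misfit of a working outcome model has range at most $L$. Both $r$ and $L$ are known and bounded, and no smoothness is assumed. Let $\kappa$ solve $\kappa\log(\kappa/L)=\log(r\sqrt n)$, truncated below at one. The minimax error is of order $n^{-1/2}+rL/\kappa$, and it is asymptotic to $2rL/(\pi\kappa)$ whenever $\kappa\to\infty$. Thus the usual product rate $rL$ can be beaten by an unbounded factor, yet the root-$n$ rate still requires $rL=O(n^{-1/2})$. For fixed $r$ and $L$, known Pareto errors and a misfit in a known interval, the minimax error is asymptotic to $2rL/(3\log n)$.

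**Keywords:** quantile treatment effect, propensity score, overlap weights, sharp minimax constant, weighted polynomial approximation

## 1 Introduction

The harm done by a pollutant often depends on its highest concentrations, so environmental studies need the effect of an exposure on quantiles of a heavy-tailed outcome. These studies are usually observational, and the propensity score (PS) used to adjust for confounding is never exactly right. It is therefore natural to ask how much of the resulting error is unavoidable.

Building on Firpo (2007) and Li et al. (2018), Sun et al. (2021) estimate the QTE by inverse probability weighting (IPW) and overlap weighting (OW). Their modelling framework is the location shift model, and their simulations use Pareto and Student errors. Their Theorem 3 asserts root-$n$ asymptotic normality for any uniformly consistent PS estimate that is bounded away from zero and one.

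In previous work on limits of this kind, Robins and Ritov (1997) showed that uniformly consistent adjustment is in general impossible without restrictions on the nuisance functions. When only the accuracies of two working models are known, the product of these accuracies is the optimal bias for average effects (Balakrishnan et al., 2023; Jin and Syrgkanis, 2024). Jin et al. (2025) prove a product lower bound for the partially linear model with a binary treatment, and they improve on the product when the *treatment* noise is independent and non-Gaussian. Gu et al. (2026) and Hu and Simchi-Levi (2026) refine the picture by separating approximation error from stochastic error. The binary-treatment bound of Jin et al. uses $L^2$ accuracies and allows the outcome noise to depend on the covariates, so it does not settle the location shift model.

The closest positive results exploit light tails. Wang and Miao (2024) identify an effect under bounded confounding by contrasting extreme quantiles. They allow dependent errors but need a light tail. Ma et al. (2024, 2026) obtain logarithmic minimax rates for a Gaussian mean under bounded selection bias.

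In this article, we find the minimax error in the homogeneous location shift model for all bounded sup-norm accuracies of the two working models, with an unknown error distribution that need not have any moments. Whenever the gain over the product is unbounded, we also find the exact constant. We are not aware of earlier results of either kind.

Several of our tools are borrowed. Eliminating an unknown common convolution factor by cross-multiplication is due to Xu et al. (1995). Gassiat et al. (2022) deconvolve with unknown noise by continuing characteristic functions analytically from a small neighbourhood of zero. Lower bounds by moment matching go back to Lepski et al. (1999), and the potential theory is that of Mhaskar and Saff (1985) and Saff and Totik (1997). The main new steps are a sharp stability inequality (Lemma 3) and a construction that attains it (Lemma 5).

Section 2 gives the assumptions, the estimator and the main theorem. Section 3 treats known error distributions, and Section 4 examines IPW and OW in an example. Section 5 concludes. The proofs of the theorems are in the Appendix.

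## 2 Methodology

### 2.1 Main assumptions

We observe $n$ independent copies of $(X,Z,Y)$, where $Z\in\{0,1\}$ and $e(x)=\Pr(Z=1\mid X=x)$. The law of $X$ is fixed and atomless, and it may be known. The working models $\hat e$ and $\hat m$ are non-random, as they are conditionally on an independent training sample. Fix $K\ge1$ and $\alpha\in(0,1/2)$, and let $r,L\in(0,K]$.

**Assumption 1.**

1. *Location shift:* $Y=Y(Z)$ and $Y(z)=\beta z+m(X)+\epsilon$, with $\epsilon$ independent of $(X,Z)$.
2. *Error spread:* some interval of length 2 contains $\epsilon$ with probability at least $3/4$.
3. *Working PS:* $|\operatorname{logit}\hat e|\le K$ and $|\operatorname{logit}e-\operatorname{logit}\hat e|\le r$ everywhere.
4. *Working outcome model:* $\sup(m-\hat m)-\inf(m-\hat m)\le L$.

By condition 1, the QTE and every weighted QTE equal $\beta$ at all quantile levels. Condition 2 fixes the unit of measurement. The functions $e$ and $m$ are otherwise arbitrary measurable functions. The minimax error is

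$$R_n=\inf\Big\{\rho:\ \text{some estimator satisfies }\sup_P P(|\hat\beta-\beta|>\rho)\le\alpha\Big\},$$

where $P$ ranges over all laws satisfying Assumption 1.

### 2.2 Identification of the QTE

Let $U=m(X)-\hat m(X)$, and let $w=|Z-\hat e(X)|$ be the overlap weight. For $z=0,1$, define

$$\varphi_z(t)=\mathrm E\big[w\,1\{Z=z\}e^{it\{Y-\hat m(X)\}}\big],\qquad \mu_z(du)=\mathrm E\big[w\,1\{Z=z\};\,U\in du\big].$$

Write $\tilde\mu(t)=\int e^{itu}\mu(du)$, and let $\varphi_\epsilon$ be the characteristic function of $\epsilon$. Given $X$, the two expected weights are $e(1-\hat e)$ and $(1-e)\hat e$. Their ratio is the odds ratio of $e$ to $\hat e$. Hence

$$\varphi_z(t)=e^{i\beta zt}\varphi_\epsilon(t)\tilde\mu_z(t),\qquad e^{-r}\mu_0\le\mu_1\le e^r\mu_0. \tag{1}$$

**Proposition 1.** *Suppose that conditions 1 and 3 hold and that $\mathrm E e^{\lambda|U|}<\infty$ for all $\lambda$. Whatever the error distribution, $\varphi_1/\varphi_0$ extends from a neighbourhood of zero to a meromorphic function $\Psi$, and $|\lambda^{-1}\log\Psi(-i\lambda)-\beta|\le r/\lambda$ for all $\lambda>0$.*

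*Proof.* Near zero, $\varphi_\epsilon$ cancels in (1), and $\tilde\mu_0,\tilde\mu_1$ are entire. Thus $\Psi(-i\lambda)=e^{\beta\lambda}\int e^{\lambda u}d\mu_1/\int e^{\lambda u}d\mu_0$, and the last ratio lies in $[e^{-r},e^r]$. ∎

### 2.3 Overlap weighted estimation

Under condition 4, we may move a constant from $m$ to $\epsilon$ and take $U\in[0,L]$. Call $(\nu_0,\nu_1)$ *admissible* if $\nu_0$ is a probability measure on $[0,L]$ and $e^{-r}\nu_0\le\nu_1\le e^r\nu_0$.

Let $\hat\varphi_z$ be the sample version of $\varphi_z$. Let $\|\cdot\|$ denote the root mean square over $|t|\le t_0=1/(2K)$. Define

$$\mathcal C_n=\Big\{b:\ \big\|e^{ibt}\hat\varphi_0\tilde\nu_1-\hat\varphi_1\tilde\nu_0\big\|\le\frac{1+e^r}{\sqrt{\alpha n}}\ \text{ for some admissible }(\nu_0,\nu_1)\Big\}. \tag{2}$$

For each $b$, membership is a convex feasibility problem that does not involve the error distribution. Our estimator is the midpoint of $\inf\mathcal C_n$ and $\sup\mathcal C_n$, or zero if $\mathcal C_n$ is empty or unbounded.

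### 2.4 Large sample properties

Define

$$\kappa=\sup\big(\{1\}\cup\{x\ge1:(x/L)^x\le r\sqrt n\}\big).$$

Then $r\sqrt n\le(\kappa/L)^\kappa$, with equality if $\kappa>1$.

**Theorem 1.** *Under Assumption 1, the following hold for all working models, and the estimator of Section 2.3 attains the upper bounds.*

*(i) There are $c,C,n_0>0$, depending only on $K$ and $\alpha$, such that for $n\ge n_0$ and $r,L\in(0,K]$,*

$$c\Big(\frac1{\sqrt n}+\frac{rL}{\kappa}\Big)\le R_n\le C\Big(\frac1{\sqrt n}+\frac{rL}{\kappa}\Big).$$

*(ii) Along any sequence of $(n,r,L)$ with $r,L\in(0,K]$ and $\kappa\to\infty$,*

$$R_n=\{1+o(1)\}\,\frac2\pi\,\frac{rL}{\kappa}.$$

The constant has a simple origin. By Proposition 1, exponential moments at $\pm\lambda$ locate $\beta$ to within $r/\lambda$. The data reveal only about $\kappa$ polynomial moments of a measure on $[-L,L]$. Polynomials of degree $\kappa$ can imitate $\sinh(\lambda u)$ on that interval, relative to $\cosh(\lambda u)$, up to the threshold $\lambda L=\pi\kappa/2$.

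**Corollary 1.** *Under Assumption 1, with $r,L\in(0,K]$:*

*(i) $R_n=O(n^{-1/2})$ if and only if $rL=O(n^{-1/2})$.*

*(ii) If $r=r_0n^{-a}$ and $L=L_0(\log n)^{-b}$, with $0\le a<1/2$ and $b\ge0$, then*

$$R_n\sim\frac{4(1+b)}{\pi(1-2a)}\;rL\;\frac{\log\log n}{\log n}.$$

*(iii) If $L\le n^{-b}$ for some fixed $b>0$, then $R_n\asymp n^{-1/2}+rL$.*

*Proof.* Sufficiency in (i) follows from $\kappa\ge1$. For necessity, suppose $rL\sqrt n\to\infty$ along a subsequence. If $\kappa$ stays bounded, then $rL\sqrt n/\kappa\to\infty$. If $\kappa\to\infty$, then $rL\sqrt n/\kappa=(\kappa/L)^{\kappa-1}\to\infty$. In (ii), $\kappa\sim(1/2-a)\log n/\{(1+b)\log\log n\}$. In (iii), $\kappa$ is bounded. ∎

With no outcome model and $L$ fixed, part (i) shows that no estimator is uniformly root-$n$ consistent unless the PS is accurate to $O(n^{-1/2})$. In the other direction, consistency does not require a consistent PS. Taking $\hat e=1/2$ and $\hat m=0$, part (ii) applies with $r=\log\{(1-c)/c\}$ under the positivity condition $c\le e\le1-c$.

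## 3 Extension to Known Error Distributions

We now ask how much is gained by knowing the error distribution $F$. Let $R_n(F)$ be the minimax error when $F$ is known, condition 2 is dropped, and condition 4 is strengthened to $0\le m-\hat m\le L$.

**Theorem 2.** *Let $r$ and $L$ be fixed, and let $n\to\infty$.*

*(i) For every $F$, $\ R_n(F)\ge\{1/2+o(1)\}\,rL/\log n$.*

*(ii) If $F$ is a Pareto distribution, with any shape and scale, then $R_n(F)=\{2/3+o(1)\}\,rL/\log n$.*

Thus, for fixed $r$ and $L$, knowledge of the errors improves Theorem 1 by at most a factor of order $\log\log n$. This factor is gained for the Pareto errors simulated by Sun et al. (2021).

## 4 Example: Weighting at High Quantiles

Let $X$ be uniform on $[0,1]$, with $e=1/2$, $m=L\,1\{X>1/2\}$ and $\hat m=0$. Let $\epsilon$ have a rescaled Student distribution $F$, whose density satisfies $|f'/f|\le A$ for some $A$. Take $\operatorname{logit}\hat e=r$ on $\{X\le1/2\}$ and $-r$ elsewhere. Then $\hat e(1-\hat e)$ is constant, so IPW and OW coincide.

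The weighted distribution functions $F_0,F_1$ of $Y-\beta Z$ in the two groups satisfy

$$F_0(y)-F_1(y)=\tanh(r/2)\{F(y)-F(y-L)\}\ge\tanh(r/2)\,Le^{-AL}f(y).$$

Their quantiles differ by at most $L$, and the density of $F_1$ is at most $e^{AL}f(y)$ on $[y,y+L]$. The weighted quantile contrast therefore exceeds $\beta$ by at least

$$e^{-2AL}L\tanh(r/2)\qquad\text{at every level }\tau\in(0,1).$$

For fixed $L$ and $r\sqrt n\to\infty$, this bias is larger than $R_n$ by a factor of order at least $\kappa\to\infty$. Moving to extreme quantiles does not remove it.

With $r=n^{-1/4}$, the data distribution is fixed and $\hat e$ is uniformly consistent. At a fixed level, the weighted sample quantiles are within $O_p(n^{-1/2})$ of their targets, so $\sqrt n$ times the estimation error diverges. The normality claim in Theorem 3 of Sun et al. (2021) therefore needs a further condition on $\hat e$.

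## 5 Conclusion

In the homogeneous location shift model, independent errors reduce the cost of inexact working models from $rL$ to $rL/\kappa$, and no further reduction is possible. When $\kappa\to\infty$, the constant is $2/\pi$. Since $\kappa$ grows very slowly, this marks a theoretical limit and is no substitute for careful adjustment. Our estimator also needs $r$ and $L$ as inputs. We have not determined the constant for bounded $\kappa$ or for known Student errors, and we have not treated continuous exposures.

## Appendix

In Appendices A–C, $c$ and $C$ are positive constants that may change from line to line. They depend only on $K$, $\alpha$ and a parameter $\theta\in(0,1)$, and so does the meaning of "large $k$".

We use the following standard fact, which follows by expansion in Legendre polynomials. The coefficients of a polynomial of degree less than $N$ are bounded by $C^N$ times its $L^2$ norm on a fixed interval.

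### A. Two polynomial lemmas

Write $V_\sigma(z)=\int\log|z-t|\,\sigma(dt)$, and let $\gamma_y$ be the arcsine law on $[-y,y]$. Its potential is continuous and at least $\log(y/2)$. It equals $\log(y/2)$ on $[-y,y]$ and $\log(y/2)+\operatorname{arccosh}(|x|/y)$ at other real $x$.

Let $\upsilon=\int_0^1\gamma_y\,dy$. By dominated convergence, $V_\upsilon$ is continuous on $\mathbb C$. It is even on $\mathbb R$, and

$$V_\upsilon'(x)=\int_0^{\min(x,1)}\frac{dy}{\sqrt{x^2-y^2}}=\begin{cases}\pi/2,&0<x<1,\\ \pi/2-\arccos(1/x),&x>1.\end{cases} \tag{3}$$

The first lemma is a case of the Mhaskar–Saff inequality.

**Lemma 1.** *Let $P$ be a polynomial of degree at most $k$, let $\lambda>0$, and put $a=\pi k/(2\lambda)$. For real $|y|\ge a$,*

$$|P(y)|e^{-\lambda|y|}\le\exp\Big\{-k\int_1^{|y|/a}\arccos(1/s)\,ds\Big\}\max_{|x|\le a}|P(x)|e^{-\lambda|x|}.$$

*Proof.* The function $\log|P(az)|-kV_\upsilon(z)$ is subharmonic off $[-1,1]$ and bounded above near infinity. It is therefore bounded by its maximum over $[-1,1]$. Now use (3). ∎

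**Lemma 2.** *Let $\Lambda=\theta\pi k/2$. For large $k$, there is a real polynomial $p$ of degree less than $k$ such that $D(x)=\sinh(\Lambda x)-p(x)$ satisfies*

$$|D(x)|+|D'(x)|/\Lambda\le e^{-ck}\cosh(\Lambda x),\qquad -1\le x\le1.$$

*Proof.* Let $\sigma=\theta\upsilon+(1-\theta)\gamma_1$ and $\Phi(z)=V_\sigma(z)-\theta\pi|\operatorname{Re}z|/2$. By (3), $\Phi$ equals a constant $\Phi_0$ on $[-1,1]$. For $x>1$,

$$\Phi'(x)=(1-\theta)(x^2-1)^{-1/2}-\theta\arccos(1/x),$$

which is positive on some interval $(1,x_0]$. Also, $\Phi(x+iy)$ is strictly increasing in $|y|$. Hence $\Phi\ge\Phi_0+4\delta$, for some $\delta>0$, on the boundary $\Gamma$ of the rectangle with corners $\pm x_0\pm i$.

Let $\omega$ be the monic polynomial whose $k$ zeros are the $j/k$-quantiles of $\sigma$. Their empirical measure converges weakly to $\sigma$, so $k^{-1}\log|\omega|\to V_\sigma$ uniformly on $\Gamma$. If $z_k\to x\in[-1,1]$, then $\limsup k^{-1}\log|\omega(z_k)|\le V_\sigma(x)$, as one sees by truncating the logarithm from below. By compactness, for large $k$,

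$$|\omega(z)|\le e^{k(\Phi_0+\delta)+\Lambda|\operatorname{Re}z|},\qquad |\omega(\zeta)|\ge e^{k(\Phi_0+3\delta)+\Lambda|\operatorname{Re}\zeta|},$$

for all $z$ within $1/\Lambda$ of $[-1,1]$ and all $\zeta\in\Gamma$.

Let $p$ interpolate $\sinh(\Lambda\,\cdot)$ at the zeros of $\omega$. Hermite's formula,

$$D(z)=\frac1{2\pi i}\oint_\Gamma\frac{\omega(z)\sinh(\Lambda\zeta)}{\omega(\zeta)(\zeta-z)}\,d\zeta,$$

gives $|D(z)|\le Ce^{-2\delta k+\Lambda|\operatorname{Re}z|}$ for these $z$. Cauchy's estimate on circles of radius $1/\Lambda$ bounds $D'$. ∎

### B. Upper bounds in Theorem 1

**Lemma 3.** *Let $A,B$ be measures on $[-L,L]$ with masses in $[e^{-K},e^K]$ and $e^{-2r}B\le A\le e^{2r}B$. Suppose that $h\ge0$ and $\|e^{iht}\tilde A-\tilde B\|\le\eta$.*

*(i) There is $\eta_0=\eta_0(K)>0$ such that $\eta\le\eta_0$ implies $h\le C(\eta+rL)$.*

*(ii) If $k$ is large and $\eta\le r(L/k)^{k/\theta}$, then $h\le4rL/(\theta^3\pi k)$.*

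*Proof.* (i) Write $A=aA_0$ and $B=bB_0$, where $A_0,B_0$ are probability measures. Their difference has mass zero and total variation at most $Cr$, so $|\tilde A_0-\tilde B_0|\le CrL|t|$. For $|t|\le t_0$, we have $|\tilde A_0|\ge\cos(1/2)$ and $|ae^{iht}-b|\ge2\sqrt{ab}\,|\sin(ht/2)|$. Taking root mean squares over $|t|\le t_1\le t_0$ gives

$$\min(1,ht_1)\le C\big(\eta\sqrt{t_0/t_1}+rLt_1\big).$$

Choose $t_1$ and then $\eta_0$, depending only on $K$, so that the right side is less than one. The claim follows.

(ii) By (i), $S=L+h/2\le C$. Put $\lambda=\theta\pi k/(2S)$ and $H=\lambda h$. If $H<2r/\theta$, then $h<4r(L+h/2)/(\theta^2\pi k)$, which gives the claim for large $k$. We therefore suppose that $H\ge2r/\theta$ and derive a contradiction.

Put $\xi=\min(H,1)\ge cr$ and $I=\int\cosh(\lambda u)\,dB\ge e^{-K}$. The signed measure $\nu=A*\delta_{h/2}-B*\delta_{-h/2}$ lives on $[-S,S]$ and satisfies $\|\tilde\nu\|\le\eta$. The bounds on $A$ give

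$$\int\sinh(\lambda u)\,d\nu\ge\frac{1-e^{2r-H}}2\int\big(e^{H/2-2r+\lambda u}+e^{H/2-\lambda u}\big)\,dB\ge c\,\xi e^{H/2}I. \tag{4}$$

For any continuous $\psi$, since $|A-B|\le CrB$,

$$\Big|\int\psi\,d\nu\Big|\le\int\big\{Cr|\psi(u+h/2)|+|\psi(u+h/2)-\psi(u-h/2)|\big\}\,dB. \tag{5}$$

Take $p$ from Lemma 2, noting that $\Lambda=\lambda S$. Then (5) gives

$$\Big|\int\{\sinh(\lambda u)-p(u/S)\}\,d\nu\Big|\le Ce^{-ck}\xi e^{H/2}I. \tag{6}$$

Next let $M_j=\int(u/S)^j\,d\nu$. By (5) and $h/S\le H$, we have $|M_j|\le C(j+1)\xi$. Put $N=\lceil k/\theta\rceil$. In the series $\tilde\nu(t)=\sum_jM_j(iSt)^j/j!$, the terms with $j\ge N$ contribute at most $\xi(CS/N)^N$ on $|t|\le t_0$. The remaining polynomial thus has norm at most $\eta+\xi(CS/N)^N$. Bounding its coefficients and using $j!S^{-j}\le(k/S)^k$, we obtain for $j<k$

$$|M_j|\le C^k(k/S)^k\{\eta+\xi(S/k)^N\}\le\xi\,C^kk^{-(1/\theta-1)k}.$$

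The last step uses $L\le S\le C$ and the hypothesis on $\eta$.

Since $|p|\le2e^\Lambda$ on $[-1,1]$, the coefficients of $p$ are at most $C^k$. Hence $\int p(u/S)\,d\nu=o(\xi)$, uniformly as $k\to\infty$. Together with (6), this contradicts (4). ∎

**Proof of the upper bounds.** Because $w\le1$, we have $\mathrm E\sum_z\|\hat\varphi_z-\varphi_z\|^2\le1/n$. With probability at least $1-\alpha$, both norms are therefore at most $(\alpha n)^{-1/2}$. We work on this event.

By (1), the pair $(\mu_0,\mu_1)/\mu_0([0,L])$ is admissible and shows that $\beta\in\mathcal C_n$. For $|t|\le t_0$, condition 2 gives $|\varphi_\epsilon|\ge\frac34\cos\frac12-\frac14>0$. Condition 3 gives $\mu_0([0,L])\ge c$, and $t_0L\le1/2$. Hence $|\varphi_0|\ge c$ on $|t|\le t_0$.

Let $b\ge b'$ belong to $\mathcal C_n$, with pairs $(\nu_0,\nu_1)$ and $(\nu_0',\nu_1')$. Multiply the expressions inside the norm in (2) by $\tilde\nu_0'$ and $\tilde\nu_0$, respectively, and subtract. This eliminates $\hat\varphi_1$ and gives

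$$\big\|\hat\varphi_0\,(e^{ibt}\tilde\nu_1\tilde\nu_0'-e^{ib't}\tilde\nu_0\tilde\nu_1')\big\|\le Cn^{-1/2}.$$

The bracket is bounded, so we may replace $\hat\varphi_0$ by $\varphi_0$ and then divide by it. Lemma 3 now applies to $A=\nu_1*\nu_0'$ and $B=\nu_0*\nu_1'$, both translated by $-L$, with $h=b-b'$ and $\eta=Cn^{-1/2}$.

For large $\kappa$, take $k=\lfloor\theta^2\kappa\rfloor$. Then

$$\eta=Cr(L/\kappa)^\kappa\le r(L/\kappa)^{\theta\kappa}\le r(L/k)^{k/\theta}.$$

The midpoint of $\mathcal C_n$ therefore has error at most $2rL/(\theta^3\pi k)$. Letting $\theta\uparrow1$ proves the upper bound in part (ii). For part (i), use $\theta=1/2$ when $\kappa$ is large, and Lemma 3(i) otherwise. ∎

### C. Lower bounds in Theorem 1

A *configuration* consists of an effect $\beta$, an error law $F$ and an admissible pair. It determines the measures $Q_z=\nu_z*F*\delta_{\beta z}$. Write $d^2(Q,Q')=\int(\sqrt{dQ}-\sqrt{dQ'})^2$. The next lemma uses the familiar device of randomizing the nuisance functions over many small cells (Robins and Ritov, 1997).

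**Lemma 4.** *There is $c_*=c_*(K,\alpha)>0$ with the following property. Suppose that two configurations have $Q_0=Q_0'$ and $d^2(Q_1,Q_1')\le c_*/n$. If their error laws satisfy condition 2, then $R_n\ge|\beta-\beta'|/2$. If they share the error law $F$, then $R_n(F)\ge|\beta-\beta'|/2$.*

*Proof.* Split the covariate space into $N$ cells of equal probability, and attach independent uniform variables $\omega_1,\dots,\omega_N$ to them. For $x$ in cell $j$, let $U(x)$ be the $\omega_j$-quantile of the probability measure proportional to $\{1-\hat e(x)\}\nu_0+\hat e(x)\nu_1$. Set

$$m=\hat m+U,\qquad\operatorname{logit}e=\operatorname{logit}\hat e+\log\frac{d\nu_1}{d\nu_0}(U),$$

using a version of the derivative with values in $[e^{-r},e^r]$. Every realization belongs to the model.

Except with probability at most $n^2/N$, the $X_i$ fall in distinct cells. Condition on such covariates and average over the $\omega_j$. The pairs $(Z_i,Y_i-\hat m(X_i))$ are then independent, with law proportional to $\hat e(X_i)^z\{1-\hat e(X_i)\}^{1-z}Q_z(dy)$. These measures have total mass at least $e^{-K}$, so normalization increases $d$ by at most a constant factor.

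The two resulting mixtures are thus within total variation distance $n^2/N+C\sqrt{c_*}$. This is less than $1-2\alpha$ for small $c_*$ and large $N$. An estimator with error less than $|\beta-\beta'|/2$ with probability $1-\alpha$ would force the distance to be at least $1-2\alpha$. ∎

The key construction is a pair for which the low-order moments do not reveal the sign of the effect.

**Lemma 5.** *Let $k$ be large and $h=4\theta^3rL/(\pi k)$. There is an admissible pair with $\int u\,d\nu_0\le C/k$ such that*

$$\iint p(u-v+h/2)\,\nu_1(du)\,\nu_0(dv)=0$$

*for every odd polynomial $p$ of degree at most $k$.*

*Proof.* By scaling, take $L=1$. Put $a=\theta^2$, $\ell=\theta$ and $\lambda=\pi k/(2a)$, so that $\lambda h=2\theta r$. Let $\theta'=(1+\theta)/2$. Fix $M\ge4K$ with $\theta/(1-e^{-M/2})\le\theta'$, and put $T=M/\lambda$. Then $h\le T/2$, and $T<\min(\ell,1-\ell)$ for large $k$.

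*Step 1: an exactly symmetric pair.* Let $E(u)=e^{-\lambda u}1_{[0,\ell]}(u)$, and set

$$f_0=1_{[0,T]}*E,\qquad f_*=1_{[0,T-h]}*E,\qquad q_p(u)=\int p(u-v+h/2)f_0(v)\,dv.$$

For independent variables with densities proportional to $f_*$ and $f_0$, the difference is symmetric about $-h/2$. Hence $\int q_pf_*=0$ for odd $p$.

On $(0,\ell]$ we have $f_0(u)=\lambda^{-1}e^{-\lambda u}(e^{\lambda\min(u,T)}-1)$, and the same formula holds for $f_*$ with $T-h$ in place of $T$. On this interval,

$$0\ge\log\frac{f_*}{f_0}\ge-\int_{M-2\theta r}^M\frac{dx}{1-e^{-x}}\ge-2\theta'r.$$

The lower bound fails near the right endpoint of the support. We repair it by adding $\zeta=(f_0-f_*)1_{(\ell,\ell+T]}\ge0$. Then, for large $k$,

$$e^{-2\theta'r}f_0\le f_*+\zeta\le f_0,\qquad\int\zeta\le Th\,e^{-\lambda(\ell-T)}\le re^{-\lambda\ell}. \tag{7}$$

*Step 2: the repair has little effect on polynomials.* We claim that, for odd $p$ of degree at most $k$,

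$$\sup_{[\ell,\ell+T]}|q_p|\le e^{\lambda\ell-ck}\int|q_p|f_0. \tag{8}$$

Assume $p\ne0$. Let $P(y)=\int_{-T/2}^{T/2}p(y-s)\,ds$, which is a nonzero odd polynomial. With $y_0=(T-h)/2$, put $D(y)=q_p(y+y_0)$. Then

$$D(y)=\int_0^\ell e^{-\lambda s}P(y-s)\,ds,\qquad D'(y)+\lambda D(y)=P(y)-e^{-\lambda\ell}P(y-\ell).$$

Normalize so that $\sup_{\mathbb R}|P(y)|e^{-\lambda|y|}=1$. By Lemma 1 and oddness, the supremum is attained at some $y_*\in[0,a]$. With $a'=(a+\ell)/2$, Lemma 1 also gives $|P(y)|\le e^{\lambda|y|-ck}$ for $|y|\ge a'$.

We first bound the integral in (8) from below. Write

$$e^{-\lambda\ell}|P(y_*-\ell)|=e^{\lambda y_*}\cdot e^{-2\lambda y_*}\cdot|P(y_*-\ell)|e^{-\lambda(\ell-y_*)}.$$

The second and third factors are at most one. The third is exponentially small in $k$ if $y_*\le\ell-a'$, and the second is exponentially small otherwise. Hence $|D'(y_*)+\lambda D(y_*)|\ge e^{\lambda y_*}/2$.

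On $J=[y_*,y_*+1/\lambda]$, the inequalities of Markov and Nikolskii give

$$\sup_J|D'|\le2k^2\lambda\sup_J|D|,\qquad\sup_J|D|\le Ck^2\lambda\int_J|D|.$$

For $y\in J$, we have $y+y_0\in[T/4,\ell]$, so $f_0(y+y_0)\ge c\lambda^{-1}e^{-\lambda y_*}$. Combining these bounds gives $\int|q_p|f_0\ge ck^{-7}$.

Now let $|y-\ell|\le T$, and consider the integrand defining $D(y)$. If $y-s\ge a'$, its absolute value is at most $e^{\lambda y-ck}$. Otherwise $s\ge(\ell-a')/2$ and $y-s\ge-T$, so its absolute value is at most $e^{\lambda y+2M-2\lambda s}\le e^{\lambda y+2M-\lambda(\ell-a')}$. Thus $|D(y)|\le Ce^{\lambda\ell-ck}$, which proves (8) after decreasing $c$.

*Step 3: restoring the moments.* By (7) and (8), the linear functional $q_p\mapsto-\int q_p\zeta$ has norm at most $re^{-ck}$ on a subspace of $L^1(f_0)$. By the Hahn–Banach theorem, there is a function $\chi$ with $|\chi|\le re^{-ck}$ and $\int q_p\chi f_0=-\int q_p\zeta$ for all these $p$. Put

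$$f_1=e^{\theta'r}(f_*+\zeta+\chi f_0).$$

Then $\int q_pf_1=0$. By (7), the ratio $f_1/f_0$ is within $Cre^{-ck}$ of $[e^{-\theta'r},e^{\theta'r}]$. It therefore lies in $[e^{-r},e^r]$ for large $k$, uniformly in $r\le K$. Divide $f_0$ and $f_1$ by $\int f_0$ to obtain the pair. The mean of $\nu_0$ is at most $T+1/\lambda$. ∎

**Proof of the lower bounds.** Taking $\nu_0=\nu_1=\delta_0$, errors $N(0,1/4)$ and $\beta=\pm c/\sqrt n$ in Lemma 4 gives $R_n\ge c/\sqrt n$.

For the main term, let $G$ have density

$$g(y)\propto\{(by-\sin by)/(by)^3\}^2,$$

where $b$ is a fixed number so large that $\Pr(|G|\le1/2)\ge7/8$. The function $(z-\sin z)/z^3$ is entire and is bounded by $Ce^{|\operatorname{Im}z|}/(1+|z|^2)$. On the real line it is at least $c/(1+y^2)$. Hence $|g(y+z)|\le Ce^{C|z|}g(y)$ for real $y$ and complex $z$. This and Cauchy's estimate on a circle of radius $j$ give

$$g(y+v)\ge c\,g(y)\quad\text{for real }|v|\le2K,\qquad|g^{(j)}(y)|\le C^{j+1}g(y). \tag{9}$$

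Take the pair of Lemma 5. Let $U_0,U_0'\sim\nu_0$, let $U_1$ follow the normalized $\nu_1$, and let these variables and $G$ be independent.

The first configuration uses this pair, with $\beta=h/2$ and $\epsilon=G-U_0'$. For large $k$, Markov's inequality gives $\Pr(U_0'>1/2)\le1/8$, so condition 2 holds. The second configuration is its mirror image: reflect the pair by $u\mapsto L-u$, and use $\beta=-h/2$ and the error $-\epsilon-L$.

The two measures $Q_0$ agree, because $G+U_0-U_0'$ is symmetric. The two measures $Q_1$ have densities $\nu_1([0,L])\,\mathrm E\,g(y\mp W)$, where $W=U_1-U_0'+h/2$ and $|W|\le2L$.

The odd moments of $W$ vanish up to order $k$. For larger odd $j$, compare $W$ with the symmetric variable $U_0-U_0'$. The law of $U_1$ has density $1+O(r)$ relative to $\nu_0$, and $h\le CrL$, so $|\mathrm EW^j|\le Crj(2L)^j$. Taylor expansion and (9) now give

$$|\mathrm E\,g(y-W)-\mathrm E\,g(y+W)|\le r\,g(y)\sum_{j>k}\frac{(CL)^j}{j!}\le r(CL/k)^kg(y).$$

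Both densities are at least $c\,g(y)$ by (9), so $d(Q_1,Q_1')\le r(CL/k)^k$.

Choose $k=\max(k_1,\lceil\kappa/\theta\rceil)$, where $k_1\ge K$ is a large constant. Then $r\sqrt n\le(\kappa/L)^\kappa\le(k/L)^{\theta k}$, and hence

$$\sqrt n\,d(Q_1,Q_1')\le C^k(K/k)^{(1-\theta)k}\le\sqrt{c_*}.$$

Lemma 4 gives $R_n\ge h/2=2\theta^3rL/(\pi k)$. Taking $\theta=1/2$ completes part (i). Letting $\kappa\to\infty$ and then $\theta\uparrow1$ completes part (ii). ∎

### D. Proof of Theorem 2

Here constants may also depend on $F$, $r$, $L$ and the number $\delta$ below. In the Pareto case, we subtract the known lower endpoint. The error density $f$ is then smooth on $[0,\infty)$, with $f(0)>0$ and $f(y)\asymp(1+y)^{-\vartheta-1}$ for some $\vartheta>0$.

**Lower bounds.** Fix $u_0\in(0,L)$, let $\lambda$ be large, and put $h=r/\lambda$. On $[0,L]$, give $\nu_0$ a density proportional to $e^{-\lambda|u-u_0|}$. Give $\nu_1^\pm$ the densities $e^{-\lambda|u\pm h-u_0|}$, with the same normalizing constant. Both pairs are admissible, and we use the effects $\beta=\pm h$.

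The measures $\nu_1^\pm*\delta_{\pm h}$ agree on $[h,L-h]$. Each has a left remainder of mass at most $Ce^{-\lambda u_0}$ and a right remainder of mass at most $Ce^{-\lambda(L-u_0)}$.

For (i), take $u_0=L/2$. Since $d^2$ is at most the $L^1$ distance, $d^2(Q_1^+,Q_1^-)\le Ce^{-\lambda L/2}$. Lemma 4 applies with $\lambda=2(\log n+C')/L$, for a large constant $C'$, and gives $R_n(F)\ge r/\lambda$.

For (ii), take $u_0=2L/3$. After convolution with $f$, let $p_0$, $p_1$ and $p_2$ be the densities of the common part, the left remainder and the right remainder. The function $p_2$ vanishes below $L-h$. For $y\ge L-h$,

$$p_2(y)\le Ce^{-\lambda L/3}(1+y)^{-\vartheta-1},\qquad p_0(y)\ge c(1+y)^{-\vartheta-1}.$$

The second bound holds because the common part puts mass at least $c$ on $[0,5L/6]$. Now

$$\sqrt{p_0+p_1+p_2}-\sqrt{p_0}\le\sqrt{p_1}+p_2/(2\sqrt{p_0}),$$

where the last term is read as zero below $L-h$. It follows that $d^2(Q_1^+,Q_1^-)\le Ce^{-2\lambda L/3}$. Lemma 4 applies with $\lambda=3(\log n+C')/(2L)$ and gives $R_n(F)\ge r/\lambda$.

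**Upper bound in (ii).** Fix $\delta>0$, and put $u_0=2L/3$ and $\lambda=\log n/(2L/3+8\delta)$. Apply Theorem 1 to half of the sample, in units for which condition 2 holds. For large $n$, this gives a pilot $\beta_0$ with $|\beta-\beta_0|\le\delta$ with probability at least $1-\alpha/2$. Condition on such a pilot, and define

$$T_z^\pm=\int\exp[\pm\lambda\{u+z(\beta-\beta_0)-u_0\}]\,\mu_z(du),\qquad T=\max(T_0^+,T_0^-)\ge c.$$

We construct functions $\psi_\pm$ with $\mathrm E\psi_\pm(v+\epsilon)=e^{\pm\lambda(v-u_0)}$ for $v\in[-\delta,L+\delta]$. For the minus sign, take $\psi_-(y)=e^{-\lambda(y-u_0)}/\mathrm Ee^{-\lambda\epsilon}$. Since $\epsilon\ge0$ and $\mathrm Ee^{-\lambda\epsilon}\ge c/\lambda$,

$$\mathrm E\psi_-(v+\epsilon)^2\le C\lambda^2e^{\lambda(u_0+\delta)}e^{-\lambda(v-u_0)}.$$

For the plus sign, let $q(v)$ be $e^{\lambda(v-u_0)}$ times a fixed smooth cutoff that equals one below $L+\delta$ and zero above $L+2\delta$. Let $\psi_+$ vanish outside $[-\delta,L+2\delta]$, and on that interval let it solve the Volterra equation

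$$f(0)\psi_+(v)+\int_v^{L+2\delta}\psi_+(y)f'(y-v)\,dy=-q'(v).$$

Then $\mathrm E\psi_+(v+\epsilon)$ and $q(v)$ have the same derivative on the interval and both vanish at $L+2\delta$, so they are equal there. Gronwall's inequality gives $|\psi_+|\le C\lambda e^{\lambda(L/3+2\delta)}$.

Let $\hat T_z^\pm$ be the average of $w\,1\{Z=z\}\psi_\pm\{Y-\hat m(X)-\beta_0Z\}$ over the second half of the sample. It is unbiased for $T_z^\pm$. By (1), $T_z^\pm\le e^{r+\lambda\delta}T$. All four variances are therefore at most

$$Cn^{-1}\lambda^2e^{\lambda(2L/3+4\delta)}T^2=C\lambda^2e^{-4\lambda\delta}T^2,$$

so all four estimation errors are $o_p(e^{-\lambda\delta}T)$, uniformly over the model.

Choose the sign $s$ that maximizes $\hat T_0^s$. With probability tending to one, $T_0^s\ge T/2$, and then $T_1^s\ge e^{-r-\lambda\delta}T/2$. Both are thus estimated with relative error $o_p(1)$. By (1),

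$$|\log(T_1^s/T_0^s)-s\lambda(\beta-\beta_0)|\le r.$$

The estimator $\beta_0+s\lambda^{-1}\log(\hat T_1^s/\hat T_0^s)$, set to $\beta_0$ when undefined, therefore has error at most $\{r+o_p(1)\}/\lambda$. Letting $\delta\downarrow0$ completes the proof. ∎
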